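\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\p}{\mathbb{P}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\ba}{{\bs\alpha}}
\newcommand{\bt}{{\bs t}}
\newcommand{\nn}{\mathfrak{n}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title[An exact Markov chain for the CUSUM run length]{An exact Markov chain for the CUSUM run length under phase-type observations, with a lower bound on its size}
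\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ivanovs and Yamazaki expressed the main performance measures of the CUSUM procedure through a scale matrix, for phase-type observations and a change given by exponential tilting with parameter $\theta$. We study how far such formulas can be simplified. For i.i.d.\ observations with $\nn$ phases, the run length has exactly the law of the absorption time of an explicit finite Markov chain. The chain has $\nn K+1$ transient states if $\theta>0$ and $(\nn+1)K$ if $\theta<0$, where $K=\lceil A/|\kappa(\theta)|\rceil$, $A$ is the threshold and $\kappa$ is the cumulant. We prove a matching lower bound. For every pre-change law whose Laplace transform has degree $\nn$, all but countably many $\theta$, and all $A$ outside a locally finite set, the law of the time to false alarm is not generated by the powers of any smaller matrix, even a complex one. The construction of the chain extends to hidden Markov observations. Finally, for $\nn\ge2$, fixed $A$ and $\theta\downarrow0$, the scale matrix formula for the average run length needs at least order $1/\theta$ digits of its input to withstand worst-case errors, whereas the chain needs $O(\log(1/\theta))$.

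\medskip
\noindent AMS 2020 Subject Classifications: 62L10, 60J10, 60G40.\\
\textbf{Keywords:} CUSUM, phase-type distributions, scale matrices, minimal realizations, Hankel determinants.
\end{abstract}

\maketitle

\section{Introduction}

The cumulative sum (CUSUM) procedure of Page \cite{Page} monitors a sequence of observations and stops when the reflected log-likelihood ratio passes a threshold $A$. It solves the minimax detection problem of Lorden \cite{Lorden,Moustakides}. To choose $A$ and to assess the resulting rule, one needs the law of the stopping time $T_A$, called the \emph{run length}. The usual tool is the method of Brook and Evans \cite{BE}, which rounds the statistic to a grid and treats it as a finite Markov chain. For continuous observations this is an approximation.

Exact results exist for a few families. For exponential observations, Vardeman and Ray \cite{VR} found the average run length and Gan \cite{Gan} found the run length distribution. For Erlang observations, Knoth \cite{Knoth1,Knoth2} found the average run length and the quasi-stationary law. The most general results of this kind that we know are due to Ivanovs and Yamazaki \cite{IY}, who build on the analysis of Wald's test in \cite{AAI}. They assume that the pre-change law is phase-type (PH) and that the post-change law is its exponential tilt, with parameter $\theta$ and cumulant $\kappa(\theta)$. They write the average run length, average detection delay and false alarm probability in terms of the scale matrix of a Markov additive process, and they expand this matrix in a series. The series contains transition matrices evaluated at \emph{negative} times, and their computations use 30-digit arithmetic.

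In this paper we ask for the simplest exact description of $T_A$ in this model. Suppose that the observations are i.i.d.\ with $\nn$ phases, and put $K=\lceil A/|\kappa(\theta)|\rceil$. The answer has two parts.

\begin{enumerate}
\item \emph{A finite Markov chain can be exact.} The run length is a discrete PH random variable, with $\nn K+1$ phases if $\theta>0$ and $(\nn+1)K$ phases if $\theta<0$ (Theorem \ref{thm:chain}). The transition probabilities are explicit, and they give the whole law of $T_A$ without a scale matrix.

\item \emph{These sizes cannot be reduced.} Take any pre-change law whose Laplace transform has degree $\nn$. For all but countably many $\theta$, and all $A$ outside a locally finite set, every formula $\p(T_A>k)=\bs u\bs M^k\bs v$, $k\ge0$, for the time to false alarm needs a matrix $\bs M$ at least as large as ours (Theorem \ref{thm:lower} and Corollary \ref{cor:cusum}). Here $\bs M$ may have complex entries. In particular, the difference between the two signs of $\theta$ is intrinsic. Exceptional thresholds do occur for some laws.
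\end{enumerate}

Our chain does not move once per observation. We use the continuous-time path of \cite{IY}, in which the observations are the times between jumps, and record it when it visits a lattice. Many observations may fall between two visits, or none. However, the difference between the two counts is determined by the position of the path, so at the alarm it is essentially the constant $K$.

Sampling at lattice times is a classical idea. It underlies Crommelin's treatment of queues with constant service times \cite{Crommelin} and Durbin's matrix formula for a Poisson process between two parallel lines \cite{Durbin}. An exchange of clocks also lies behind the equivalence of Bernoulli and geometric CUSUM charts; see \cite{RS}. Moreover, one can see that $\e(z^{T_A})$ is rational by combining the series in \cite{IY} with the killing argument used there and in \cite{AAI}. We have not found the PH representation of $T_A$ in earlier work, nor a lower bound on its size.

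The main difficulty in the lower bound is to exclude cancellation in this rational function for \emph{every} observation law, including those with repeated or complex poles. We write $\e(z^{T_A})$ as a ratio of Hankel determinants and show that a cancellation which persists when both design parameters vary leads to a contradiction. The argument differentiates orthogonality relations under an exponential change of weight, a device familiar from the Toda lattice \cite[Sec.~2.8]{Ismail}.

The chain also covers the hidden Markov model of \cite{IY}, and it is much less sensitive to errors in its input. For $\nn\ge2$, fixed $A$ and $\theta\downarrow0$, a relative error in the integrated scale matrix that is exponentially small in $1/\theta$ can double the computed average run length. Errors in the transition matrix of the chain are amplified only by a power of $1/\theta$ (Theorem \ref{thm:precision}). This parallels the replacement of alternating series by positive ones for the M/D/$c$ queue \cite{Franx}.

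Section \ref{sec:prelim} fixes the setting and establishes the change of clock. Section \ref{sec:chain} constructs the chain, and Section \ref{sec:lower} proves the lower bound. Section \ref{sec:noniid} treats non-i.i.d.\ observations with a change point, and Section \ref{sec:precision} discusses numerical precision. Two auxiliary proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The CUSUM procedure under exponential tilting}
Let $F_0$ be a law on $(0,\infty)$ with density $f_0$, and let $\theta\ne0$ be such that $\kappa(\theta):=\log\int e^{\theta x}F_0(\D x)$ is finite. The post-change density is $f_1(x)=e^{\theta x-\kappa(\theta)}f_0(x)$. Given observations $\zeta_1,\zeta_2,\ldots$ and $A>0$, the CUSUM statistic and its run length are
\[
R_0=0,\qquad R_k=\big(R_{k-1}+\theta\zeta_k-\kappa(\theta)\big)^+,\qquad T_A=\inf\{k\ge1:R_k>A\}.
\]
We divide by $|\theta|$ and set $c:=\kappa(\theta)/\theta>0$ and $h:=A/|\theta|$. Define
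\[
R^\pm_0=0,\qquad R_k^\pm=\big(R^\pm_{k-1}\pm(\zeta_k-c)\big)^+,\qquad T^\pm=\inf\{k\ge1:R^\pm_k>h\}.
\]
Then $T_A=T^+$ if $\theta>0$ and $T_A=T^-$ if $\theta<0$. These definitions make sense for all $c,h>0$ and any law of the observations. Throughout,
\[
K:=\lceil h/c\rceil,\qquad r:=h-(K-1)c\in(0,c],\qquad a:=h+c=Kc+r .
\]

\subsection{Phase-type laws and dimension}
A PH law with $\nn$ phases has density $\ba e^{\bs Tx}\bt$, where $\ba$ is a probability row vector, $\bs T$ is an invertible $\nn\times\nn$ sub-intensity matrix, and $\bt=-\bs T\bs1$. A law on $(0,\infty)$ with a rational Laplace transform is called matrix-exponential. Its \emph{degree} $n$ is the degree of the denominator in lowest terms. A PH law has $n\le\nn$. Equality holds, for instance, for sums of independent exponentials and for mixtures of exponentials with distinct rates. See \cite{BN} for background.

A random variable $T$ is \emph{discrete PH with $d$ phases} if it has the law of the absorption time of a discrete-time Markov chain with $d$ transient states. More generally, let $\dim T$ be the least $d$ such that
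\[
\p(T>k)=\bs u\bs M^k\bs v,\qquad k\ge0,
\]
for some complex $d\times d$ matrix $\bs M$ and vectors $\bs u,\bs v$. A discrete PH representation needs at least $\dim T$ phases. Put
\[
S_T(z):=\sum_{k\ge0}z^k\,\p(T>k)=\frac{1-\e(z^T)}{1-z}.
\]
If $S_T=\mathsf N/\mathsf D$ with coprime polynomials $\mathsf N$ and $\mathsf D$, then
\begin{equation}\label{eq:dim}
\dim T=\max\{1+\deg\mathsf N,\ \deg\mathsf D\}.
\end{equation}
Indeed, Cramer's rule for $\bs u(\bs I-z\bs M)^{-1}\bs v$ gives ``$\ge$''. The companion matrix of the recurrence obtained from $\mathsf DS_T=\mathsf N$ gives ``$\le$''.

\subsection{A change of clock}
Call $\eta_k=\zeta_1+\dots+\zeta_k$ the $k$-th arrival time, and let $N_t$ count the arrivals in $(0,t]$. We use two right-continuous paths, which are rescaled versions of those in \cite[Prop.~2]{IY}.

The path $Y^+$ starts at $0$, increases at unit rate, and jumps from $y$ to $(y-c)^+$ at each arrival. The path $Y^-$ starts at $c$, decreases at unit rate while it is positive, and jumps up by $c$ at each arrival. By induction, $Y^+_{\eta_k}=R_k^+$ and $Y^-_{\eta_k}=R^-_k+c$. With $\tau^\pm:=\inf\{t:Y^\pm_t>a\}$ we therefore have
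\[
T^+=1+N_{\tau^+},\qquad T^-=N_{\tau^-}.
\]

A time $t\ge0$ is a \emph{checkpoint} of $Y^+$ if $Y^+_t\in\{0,c,2c,\ldots\}$. It is a checkpoint of $Y^-$ if $Y_t^-\in\{c,2c,\ldots\}$. Let $\sigma^\pm$ be the number of checkpoints in the open interval $(0,\tau^\pm)$.

\begin{proposition}\label{prop:clock}
Suppose that $T^\pm<\infty$ and that no sum of consecutive observations is congruent to $0$ or $\pm h$ modulo $c$. Then
\[
T^+=\sigma^++1-K,\qquad T^-=\sigma^-+K+1_{\{Y^-_{\tau^-}>(K+1)c\}}.
\]
\end{proposition}

\begin{proof}
Let $C_t$ be the number of checkpoints in $(0,t]$ of the path in question. By assumption, no arrival finds the path at a positive multiple of $c$.

(1) We claim that $\lfloor Y^+_t/c\rfloor=C_t-N_t$. Both sides start at $0$. Both increase by one when the path drifts onto a multiple of $c$, and both decrease by one at an arrival that finds the path above $c$. An arrival that finds it below $c$ is also a checkpoint, and neither side changes. This proves the claim. Just before $\tau^+$ the left side equals $K$, so $N_{\tau^+}=\sigma^+-K$.

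(2) Similarly, $\lceil Y^-_t/c\rceil\vee1=1+N_t-C_t$. Both sides start at $1$. Both decrease by one when the path drifts onto a positive multiple of $c$, and both increase by one at an arrival that finds the path positive. An arrival that finds it at $0$ is a checkpoint, and neither side changes. The time $\tau^-$ is not a checkpoint, and $Y^-_{\tau^-}\in(a,a+c]$. So at $\tau^-$ the left side is $K+2$ if $Y^-_{\tau^-}>(K+1)c$, and $K+1$ otherwise.
\end{proof}

The assumptions hold almost surely in all models below. We call the alarm of $Y^-$ \emph{late} if $Y^-_{\tau^-}>(K+1)c$, and \emph{early} otherwise.

\section{An exact Markov chain for the run length}\label{sec:chain}

Let the observations be i.i.d.\ and PH with $\nn$ phases. Let $J_t$ be the phase of the observation in progress at time $t$, and put $\bs B=\bt\ba$. Write $\bs P_k(u)$ for the matrix with entries $\p(N_u=k,J_u=i'\mid J_0=i)$, so that
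\begin{equation}\label{eq:Pk}
\sum_{k\ge0}z^k\bs P_k(u)=e^{(\bs T+z\bs B)u},\qquad u\ge0 .
\end{equation}
For $0\le u\le c$ define
\begin{align*}
\bs Q^+_{jk}(u)&:=\bs P_k(u)-1_{\{j=K,\,u\ge r\}}\,\bs P_0(r)\bs P_k(u-r),&&0\le k\le j\le K,\\
\bs Q^-_{jk}(u)&:=\bs P_k(u)-1_{\{j+k=K+1\}}\,\bs P_k\big(u\wedge(c-r)\big)\bs P_0\big((u-c+r)^+\big),&&1\le j\le K,\ 0\le k\le K+1-j.
\end{align*}
As the proof below shows, these are the probabilities of $k$ arrivals and no passage over $a$ during a time $u$, when the path starts from $jc$.

We define two substochastic matrices in block form. Unspecified blocks are zero.
\begin{enumerate}
\item The matrix $\bs M^+$ has a level $0$ with one state and levels $1,\dots,K$ with $\nn$ states each. Its block from level $j$ to level $j+1-k\in\{1,\dots,K\}$ is $\bs Q^+_{jk}(c)$. Its block from level $j$ to level $0$ is $\int_0^c\bs Q^+_{jj}(u)\bt\,\D u$. For $j=0$, these blocks are multiplied on the left by $\ba$. Let $\bs\pi^+$ be the unit mass at level $0$.
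\item The matrix $\bs M^-$ has levels $1,\dots,K$ with $\nn$ states each. Its block from level $j$ to level $j-1+k\in\{1,\dots,K\}$ is $\bs Q^-_{jk}(c)$, and $e^{\bs Tc}\bs1\ba$ is added to the block $(1,1)$. Let $\bs\pi^-$ be the law $\ba$ on level $1$. Let $\bs w$ be the column vector with blocks $\bs w_j=\sum_{k\le K-j}\bs P_k(c-r)\bs1$.
\end{enumerate}

\begin{theorem}\label{thm:chain}
For i.i.d.\ PH observations with $\nn$ phases and all $c,h>0$, we have $T^-\ge K$ and
\[
\p(T^+>k)=\bs\pi^+(\bs M^+)^{K+k}\bs1,\qquad \p(T^->K+k)=\bs\pi^-(\bs M^-)^k\bs w,\qquad k\ge0.
\]
Moreover, $T^+$ is discrete PH with $\nn K+1$ phases, and $T^-$ is discrete PH with $(\nn+1)K$ phases.
\end{theorem}

\begin{proof}
Record $(Y^\pm/c,J)$ at the checkpoints in $[0,\tau^\pm)$. By the strong Markov property this is a killed Markov chain, and it visits $\sigma^\pm+1$ states in succession. We compute its transitions, counting time and arrivals from the current checkpoint.

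(1) Whenever $Y^+=0$, a new observation has just started. Its phase has law $\ba$ independently of the past, so we do not record it. Starting from level $j$, the path is $jc+u-cN_u$ for as long as $N_u\le j$. If the $(j+1)$-th arrival comes before time $c$, it is the next checkpoint, and the new level is $0$. Otherwise the next checkpoint is at time $c$, and the new level is $j+1-N_c$. The time $\tau^+$ is reached during this step exactly when $j=K$ and $N_r=0$. This is the event removed in the definition of $\bs Q^+_{jk}$, so the transition matrix is $\bs M^+$.

By Proposition \ref{prop:clock}, the absorption time is $\sigma^++1=T^++K$, which gives the first formula. Since $T^+\ge1$, the vector $\bs\pi^+(\bs M^+)^K$ has total mass one. The chain started from this vector is a PH representation of $T^+$.

(2) Starting from level $j\ge1$, the path is $jc-u+cN_u$ for $u\le c$. It exceeds $a=Kc+r$ at a time $u<c$ exactly when $j+N_u\ge K+2$, or $j+N_u=K+1$ and $u<c-r$. So, up to null events, the step ends in an early alarm if $N_{c-r}\ge K+1-j$. It ends in a late alarm if $N_{c-r}\le K-j$ and $N_c\ge K+2-j$.

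In the remaining cases the path is at $(j-1+N_c)c$ at time $c$. This is the next checkpoint unless $j=1$ and $N_c=0$. In that case the path waits at $0$ until the next arrival, which returns it to level $1$ with phase law $\ba$. Hence the transition matrix is $\bs M^-$, and $\bs w$ gives the probability that a step does not end in an early alarm.

By Proposition \ref{prop:clock}, $T^->K+k$ holds if and only if the chain survives $k$ steps and the next step does not end in an early alarm. This gives the second formula. Finally, append $K$ states that count down deterministically to absorption. Let the chain pass through all of them after a late alarm, and through the last $K-1$ after an early alarm. The absorption time of the enlarged chain is $T^-$.
\end{proof}

\begin{example}
Let the observations be exponential with rate $\lambda$.
\begin{enumerate}
\item If $h\le c$, then
\[
\bs M^+=\begin{pmatrix}1-e^{-\lambda c}&e^{-\lambda c}\\ 1-e^{-\lambda h}-\lambda he^{-\lambda c}&\lambda he^{-\lambda c}\end{pmatrix}.
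\]
The mean absorption time minus one is $e^{\lambda h}(1+e^{\lambda c}-\lambda h)-1$, the known value of $\e(T^+)$; cf.\ \cite{VR}.
\item If $h=Kc$, the chain moves from $j$ to $(j+1-\xi)^+$, where $\xi$ is Poisson with mean $\lambda c$, until it exceeds $K$. Thus $T^++K$ has exactly the run length law of a CUSUM chart for Poisson counts.
\end{enumerate}
\end{example}

\section{A lower bound on the number of states}\label{sec:lower}

The lower bound uses only the rationality of the Laplace transform, so we state it for matrix-exponential laws. A set is locally finite if it has finitely many points in each bounded interval.

\begin{theorem}\label{thm:lower}
Let the observations be i.i.d.\ with a matrix-exponential law of degree $n$. For every $c>0$ outside a countable set, and every $h>0$ outside a locally finite set that depends on $c$,
\[
\dim T^+=nK+1,\qquad \dim T^-=(n+1)K .
\]
\end{theorem}

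Since $\kappa$ is strictly convex and $\kappa(0)=0$, the map $\theta\mapsto\kappa(\theta)/\theta$ is injective. Theorems \ref{thm:chain} and \ref{thm:lower} thus give the following.

\begin{corollary}\label{cor:cusum}
Let $F_0$ be PH with $\nn$ phases and degree $\nn$, and let the observations be i.i.d.\ with law $F_0$. For all but countably many $\theta$, and all $A$ outside a locally finite set that depends on $\theta$, the least number of phases in a discrete PH representation of $T_A$ equals $\dim T_A$ and is
\[
\nn\big\lceil A/\kappa(\theta)\big\rceil+1\quad\text{if }\theta>0,\qquad (\nn+1)\big\lceil A/|\kappa(\theta)|\big\rceil\quad\text{if }\theta<0 .
\]
\end{corollary}

\subsection{A determinant formula}
Write $\varphi(s):=\e(e^{-s\zeta_1})=p(s)/\chi(s)$, where $p$ and $\chi$ are coprime, $\deg p<\deg\chi=n$, and $p(0)=\chi(0)=1$. The symbol $\Res$ denotes the sum of the residues in $s$ \emph{at the zeros of $\chi$ only}.

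Fix $K$ and put $D:=nK$. For complex parameters $x,y,z$ define linear functionals on Laurent polynomials $\rho$ by
\[
\Lambda_0(\rho):=\Res\frac{\rho\,e^{sx}}{\chi^Kp^K},\qquad
\Lambda_1(\rho):=\Res\frac{\rho\,e^{sy}}{\chi^{K+1}p^{K-1}},\qquad \Lambda:=\Lambda_0-z\Lambda_1 .
\]
Let $\bs H_d:=\big(\Lambda(s^{i+j-1})\big)_{0\le i,j<d}$ and $\bs e:=(1,0,\dots,0)^\top$, and set
\begin{equation}\label{eq:dets}
\Delta_d:=\det\bs H_d,\qquad \Gamma_d:=\bs e^\top\adj(\bs H_d)\,\bs e,\qquad
\Delta_d^*:=\det\big(\bs H_d+(1-z)\bs e\bs e^\top\big)=\Delta_d+(1-z)\Gamma_d .
\end{equation}
These are polynomials in $z$ of degrees at most $d$, $d-1$ and $d$, respectively. Their coefficients are entire functions of $(x,y)$.

\begin{proposition}\label{prop:det}
At $(x,y)=(r-c,r)$ and for $z\in(0,1)$,
\[
\Delta_{D+1}=z^K\Delta^*_{D+1}\,\e(z^{T^+}),\qquad z^K\Delta_D^*=\Delta_D\,\e(z^{T^-}).
\]
\end{proposition}

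\begin{proof}
Let $d\in\{D,D+1\}$. Put $\gamma_0:=\Delta_d$ and $\gamma_1:=z^K\Delta^*_d$. We construct a bounded function $g$, equal to $\gamma_0$ on $(-\infty,0)$ and to $\gamma_1$ on $(h,\infty)$, such that
\begin{equation}\label{eq:harmonic}
g(t)=z\,\e\big(g(t+\zeta_1-c)\big),\qquad 0\le t\le h .
\end{equation}

\emph{Step 1: notation.} Let $q$ be the polynomial of degree less than $d$ with coefficient vector $-(1-z)\adj(\bs H_d)\bs e$. Then $\gamma_1=z^K(\gamma_0-q(0))$ by \eqref{eq:dets}. For $\rho$ analytic at the zeros of $s\chi$, put
\[
\langle\rho\rangle:=\Res\frac{q\rho}{s\chi^{K+1}}+\gamma_0\,\rho(0).
\]
Since $\bs H_d\adj(\bs H_d)=\gamma_0\bs I$, every polynomial $\rho$ of degree less than $d$ satisfies
\begin{equation}\label{eq:orth}
\Big\langle\big(e^{s(r-c)}\varphi^{-1}-ze^{sr}\big)\frac{\rho}{p^{K-1}}\Big\rangle=\Lambda(q\rho/s)+\gamma_0(1-z)\rho(0)=0 .
\end{equation}
The residues of a rational function of order $O(s^{-2})$ at infinity sum to zero. Hence, for a polynomial $\rho$,
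\begin{equation}\label{eq:total}
z^K\langle\rho\rangle=\gamma_1\,\rho(0)\qquad\text{whenever }\deg(q\rho)<D+n .
\end{equation}

Choose a minimal realization $\varphi(s)=\bs\beta(s\bs I-\bs S)^{-1}\bs b$. Thus $\bs S$ is $n\times n$, its characteristic polynomial is proportional to $\chi$, and $\zeta_1$ has density $\bs\beta e^{\bs St}\bs b$. The entries of $\bs v(s):=\chi(s)(s\bs I-\bs S)^{-1}\bs b$ are polynomials of degree less than $n$, and
\[
(s\bs I-\bs S)\bs v=\chi\bs b,\qquad \bs\beta\bs v=p,\qquad \bs v(0)=(-\bs S)^{-1}\bs b.
\]

\emph{Step 2: construction of $g$.} For $-1\le j\le K$ define
\[
\bs G_j(u):=z^j\big\langle e^{s(r-u)}\varphi^{j-K}\bs v\big\rangle,\qquad
g_j(u):=z\bs\beta\bs G_j(u)=z^{j+1}\big\langle e^{s(r-u)}\varphi^{j-K}p\big\rangle .
\]
We have $\varphi^{-1-K}p=\chi^{K+1}/p^K$, so the residue term in $g_{-1}$ vanishes and $g_{-1}\equiv\gamma_0$. Using $\chi=p/\varphi$, we get
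\[
-\bs G_j'-\bs S\bs G_j=g_{j-1}\bs b,\qquad 0\le j\le K.
\]
For $1\le j\le K$ we have $\varphi^{j-K}\bs v=\chi^{K-j}p^{j-1}\bs v/p^{K-1}$, and the entries of this numerator have degree less than $D$. So \eqref{eq:orth} gives $\bs G_{j-1}(c)=\bs G_j(0)$. In addition, \eqref{eq:total} gives $\bs G_K(r)=\gamma_1\bs v(0)$.

Therefore $\bs G(jc+u):=\bs G_j(u)$, $0\le u\le c$, defines a continuous and piecewise smooth function on $[0,a]$. Set $g:=z\bs\beta\bs G$ on $[0,h]$, and extend $g$ by the constants $\gamma_0$ and $\gamma_1$. Then $\bs G'(t)=-\bs S\bs G(t)-g(t-c)\bs b$ for all but finitely many $t\in[0,a]$. Solving backwards from $a$ yields
\[
\bs\beta\bs G(t)=\int_t^a\bs\beta e^{\bs S(u-t)}\bs b\;g(u-c)\,\D u+\gamma_1\,\p(\zeta_1>a-t)=\e\big(g(t+\zeta_1-c)\big),
\]
which proves \eqref{eq:harmonic}.

\emph{Step 3: the reflecting boundary.} If $d=D+1$, we may take $\rho=\chi^K$ in \eqref{eq:orth}. As $\chi^K/p^{K-1}=\varphi^{-K}p$, this gives $g(0)=g_0(0)=g_{-1}(c)=\gamma_0$. So $g(t^+)=g(t)$ for all $t$. By \eqref{eq:harmonic}, the process $z^kg(R^+_k)$ stopped at $T^+$ is a bounded martingale. Hence $\gamma_0=\gamma_1\e(z^{T^+})$.

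If $d=D$, we may take $\rho=\chi$ in \eqref{eq:total}. This gives $g(h)=g_{K-1}(r)=z^K\langle\chi\rangle=\gamma_1$, so $g(t\wedge h)=g(t)$ for all $t$. Now $h-R^-_k=(h-R^-_{k-1}+\zeta_k-c)\wedge h$. Thus $z^kg(h-R_k^-)$ stopped at $T^-$ is a bounded martingale, and $\gamma_1=\gamma_0\e(z^{T^-})$.
\end{proof}

\subsection{Absence of cancellation}
We now treat $x$ and $y$ as independent variables. Let $\F$ be an algebraic closure of the field of meromorphic functions of $(x,y)\in\C^2$. Since the characteristic is zero, the derivations $\partial_x$ and $\partial_y$ extend to $\F$. We extend $\Lambda_0$ and $\Lambda_1$ by $\F$-linearity.

We shall repeatedly use the following standard fact.

\begin{lemma}\label{lem:pairing}
Let $\psi\in\C[s]$ be non-constant. For each zero $\lambda$ of $\psi$, let $b_\lambda\in\F[[s-\lambda]]$ have a non-zero constant term. Suppose that $q\in\F[s]$ satisfies $\sum_\lambda\operatorname{res}_\lambda(q\rho b_\lambda/\psi)=0$ for all $\rho\in\F[s]$ with $\deg\rho<\deg\psi$. Then $\psi$ divides $q$.
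\end{lemma}

\begin{proof}
Fix a zero $\lambda$ and an integer $i\ge1$ not exceeding its multiplicity. By the Chinese remainder theorem we can choose $\rho$ so that $\rho b_\lambda/\psi$ has principal part $(s-\lambda)^{-i}$, while the principal parts at the other zeros vanish. The hypothesis then says that $q^{(i-1)}(\lambda)=0$.
\end{proof}

\begin{lemma}\label{lem:degree}
(1) At $z=0$, the determinants $\Delta_D$ and $\Delta^*_{D+1}$ are non-zero for all $(x,y)$.

(2) For $d\in\{D,D+1\}$, the coefficients of $z^d$ in $\Delta_d$ and $\Delta_d^*$ do not vanish identically.
\end{lemma}

\begin{proof}
(1) At $z=0$, the matrix $\bs H_D$ represents the pairing of Lemma \ref{lem:pairing} with $\psi=\chi^K$ and $b=e^{sx}/(sp^K)$. The matrix $\bs H_{D+1}+\bs e\bs e^\top$ represents it with $\psi=s\chi^K$ and $b=e^{sx}/p^K$, where $\bs e\bs e^\top$ is the contribution of the residue at $0$. In both cases the size of the matrix is $\deg\psi$, so its kernel is trivial.

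(2) Put $\mu(y):=\Lambda_1(1/s)$. Up to sign, the two coefficients are $\det\big((\mu+\epsilon)^{(i+j)}\big)_{0\le i,j<d}$ with $\epsilon=0$ and $\epsilon=1$. This is the Wronskian of the entire functions $(\mu+\epsilon)^{(j)}$, $0\le j<d$. If it vanished identically, these functions would be linearly dependent. That is, $q(\D/\D y)(\mu+\epsilon)=0$ for some non-zero $q\in\C[s]$ of degree less than $d$. Differentiating $i+1$ times gives $\Lambda_1(qs^i)=0$ for every $i\ge0$. Then $\chi^{K+1}$ divides $q$ by Lemma \ref{lem:pairing}, which is impossible since $\deg q\le D$.
\end{proof}

The next lemma is the main step.

\begin{lemma}\label{lem:key}
For $d\in\{D,D+1\}$, the polynomials $\Delta_d$ and $\Gamma_d$ have no common root in $\F\setminus\{0\}$.
\end{lemma}

\begin{proof}
Suppose that $z\ne0$ is a common root. The symmetric matrix $\bs H_d$ then has a non-zero null vector whose first entry is zero. This is clear if the kernel has dimension at least two. If the kernel is spanned by one vector $\bs u$, then $\adj(\bs H_d)$ is a non-zero multiple of $\bs u\bs u^\top$, and $\Gamma_d=0$ forces the first entry of $\bs u$ to vanish.

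Up to a factor, this null vector lists the coefficients of $sq(s)$, where $q\in\F[s]$ is monic of degree $\ell\le d-2$. Thus $\Lambda(qs^i)=0$ for $0\le i\le d-1$, and in particular for $0\le i\le\ell+1$.

This cannot hold for all $i\ge0$. Otherwise Lemma \ref{lem:pairing} would apply with $\psi=\chi^{K+1}$ and $b=\chi e^{sx}/p^K-ze^{sy}/p^{K-1}$, whose constant terms are non-zero because $z\ne0$. It would give $\chi^{K+1}\mid q$, whereas $\ell<D$. So there is an integer $k\ge1$ such that
\begin{equation}\label{eq:gap}
\Lambda(qs^i)=0\quad(0\le i\le\ell+k),\qquad \Lambda(qs^{\ell+k+1})\ne0 .
\end{equation}
Put $A_i:=\Lambda_0(q^2s^i)$ and $B_i:=z\Lambda_1(q^2s^i)$. Since $q$ is monic of degree $\ell$, \eqref{eq:gap} implies
\begin{equation}\label{eq:AB}
A_i=B_i\quad(0\le i\le k),\qquad A_{k+1}\ne B_{k+1}.
\end{equation}

Apply $\partial_x$ and $\partial_y$ to the identity $\Lambda(q^2s^i)=0$, for $0\le i\le k$. Differentiating the coefficients of $q$ produces the term $2\Lambda(q\,(\partial q)\,s^i)$. It vanishes by \eqref{eq:gap}, because $\deg\partial q<\ell$. For the other terms, note that
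\[
\partial_x\Lambda_0(s^j)=\Lambda_0(s^{j+1}),\qquad \partial_y\Lambda_1(s^j)=\Lambda_1(s^{j+1}),\qquad \partial_y\Lambda_0(s^j)=\partial_x\Lambda_1(s^j)=0 .
\]
We obtain
\[
A_{i+1}=\frac{\partial_xz}{z}\,B_i=\frac{\partial_xz}{z}\,A_i,\qquad B_{i+1}=-\frac{\partial_yz}{z}\,B_i,\qquad 0\le i\le k .
\]
So $(A_i)_{i\le k+1}$ and $(B_i)_{i\le k+1}$ are geometric progressions. As $k\ge1$, their first two terms agree. Hence either both are zero, or they have the same first term and the same ratio. In both cases $A_{k+1}=B_{k+1}$, which contradicts \eqref{eq:AB}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $K$. By \eqref{eq:dets}, a common root of $\Delta^*_d$ and $\Gamma_d$ is also a root of $\Delta_d$. Lemmas \ref{lem:degree}(1) and \ref{lem:key} therefore show that the pairs $(\Delta^*_{D+1},\Gamma_{D+1})$ and $(\Delta_D,\Gamma_D)$ are coprime over $\F$. Form their Sylvester resultants, regarding $\Gamma_d$ as a polynomial of degree $d-1$. The first member of each pair has full degree by Lemma \ref{lem:degree}(2), so both resultants are non-zero entire functions of $(x,y)$. Let $\Phi_K$ be their product with the leading coefficients of $\Delta_D$, $\Delta^*_D$ and $\Delta^*_{D+1}$. Then $\Phi_K\not\equiv0$.

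Consider a design $(c,h)$ with $\Phi_K(r-c,r)\ne0$. At this point both pairs are coprime over $\C$, and the three determinants have full degree. Proposition \ref{prop:det} and \eqref{eq:dets} give
\begin{equation}\label{eq:S}
\sum_{k<K}z^k+z^KS_{T^+}(z)=\frac{\Gamma_{D+1}}{\Delta^*_{D+1}},\qquad
S_{T^-}(z)=\sum_{k<K}z^k-z^K\frac{\Gamma_D}{\Delta_D}=\frac{1-z^K\Delta^*_D/\Delta_D}{1-z}.
\end{equation}
Neither $\Delta^*_{D+1}$ nor $\Delta_D$ vanishes at $0$, and $S_{T^\pm}$ are analytic there. So $S_{T^+}$ has reduced denominator $\Delta^*_{D+1}$, of degree $D+1$, and it tends to zero at infinity. By \eqref{eq:dim}, $\dim T^+=D+1$.

Likewise, $S_{T^-}$ has reduced denominator $\Delta_D$, of degree $D$. By the last expression in \eqref{eq:S}, it is asymptotic at infinity to a non-zero multiple of $z^{K-1}$. Its numerator thus has degree $D+K-1$, and $\dim T^-=D+K$.

It remains to describe the excluded designs. Expand $\Phi_K(r-c,r)$ in powers of $r$. Some coefficient is a non-zero entire function of $c$, and so has countably many zeros. Remove these zeros for every $K$. For any remaining $c$, each function $r\mapsto\Phi_K(r-c,r)$ is entire and non-zero. It has finitely many zeros in $(0,c]$, so finitely many $h$ are excluded from each interval $((K-1)c,Kc]$.
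\end{proof}

\begin{remark}\label{rem:exceptional}
The exceptional thresholds cannot be dropped from Theorem \ref{thm:lower}. Let $\varphi(s)=7/(8(1+s)^3-1)$. This is a geometric sum of Erlang variables, with three phases and degree three. For infinitely many $h$ and all $c\ge h$ we have $\dim T^+\le3$, while $nK+1=4$; see Appendix \ref{app:exceptional}. We do not know whether any value of $c$ really has to be excluded.
\end{remark}

\begin{remark}
Theorem \ref{thm:lower} concerns the law of the run length, and says nothing about the cost of computing its mean alone. It does bear on the false alarm probability in \cite{IY}. If the change point $\nu$ has the geometric prior $\p(\nu\ge k)=z^k$, then $\p(T_A\le\nu)$ is the pre-change value of $\e(z^{T_A})$. For the designs obtained in the proof, this function of the prior has exactly $nK+1$ finite poles if $\theta>0$ and $nK$ if $\theta<0$, counted with multiplicity.
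\end{remark}

\section{Extension to non-i.i.d.\ observations with a change point}\label{sec:noniid}

Proposition \ref{prop:clock} is a pathwise statement, so the construction carries over to the model of \cite[Sec.~5]{IY}. Let $Z$ be a Markov chain with $m$ states, each of which carries a PH law. Given $Z$, the observations are independent, and $\zeta_k$ has the law carried by $Z_{k-1}$. The change point $\nu$ is the time at which $Z$ enters a closed set of post-change states. Thus $\zeta_k$ is a post-change observation if and only if $k>\nu$.

Let $\nn$ now be the total number of phases. Let $\bs T$ be the block diagonal matrix formed by the $m$ sub-intensity matrices, and let $\bt=-\bs T\bs1$. The $l$-th row of the $m\times\nn$ matrix $\bs V$ is the initial phase law of state $l$. The $(i,l)$ entry of the $\nn\times m$ matrix $\bs U$ is $\bt_i$ times the probability that $Z$ moves to $l$ from the state that owns phase $i$. Define $\bs P_k$ by \eqref{eq:Pk} with $\bs B=\bs U\bs V$.

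We make two changes to the matrices of Section \ref{sec:chain}.
\begin{enumerate}
\item In $\bs M^+$, level $0$ has $m$ states, and $\ba$ and $\bt$ are replaced by $\bs V$ and $\bs U$. The vector $\bs\pi^+$ is the law of $Z_0$, placed on level $0$.
\item In $\bs M^-$, the matrix $\bs1\ba$ is replaced by $(-\bs T)^{-1}\bs B$. The vector $\bs\pi^-$ is the law of $J_0$, placed on level $1$.
\end{enumerate}
Let $\bs1^{(0)}$ and $\bs1^{(1)}$ be the indicator vectors of the pre- and post-change phases, and put $\bt^{(i)}=-\bs T\bs1^{(i)}$. Define column vectors $\bs d^\pm$ and $\bs f^\pm$ by the blocks
\begin{align*}
\bs d^+_j&=\sum_{k=0}^j\int_0^c\bs Q^+_{jk}(u)\bt^{(1)}\D u+1_{\{j=K\}}e^{\bs Tr}\bs1^{(1)},\qquad\qquad
\bs f^+_j=1_{\{j=K\}}e^{\bs Tr}\bs1^{(0)},\\
\bs d^-_j&=\sum_{k=0}^{K+1-j}\int_0^c\bs Q^-_{jk}(u)\bt^{(1)}\D u+1_{\{j=1\}}e^{\bs Tc}\bs1^{(1)},\\
\bs f^-_j&=\int_0^{c-r}\bs P_{K-j}(u)\bt^{(0)}\D u+\int_{c-r}^c\bs Q^-_{j,K+1-j}(u)\bt^{(0)}\D u,
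\end{align*}
where the blocks with $j=0$ are multiplied on the left by $\bs V$.

\begin{theorem}\label{thm:noniid}
In this model the formulas of Theorem \ref{thm:chain} remain valid. The run lengths $T^+$ and $T^-$ are discrete PH with $\nn K+m$ and $(\nn+1)K$ phases, respectively. The average detection delay and the false alarm probability are
\[
\e\big((T^\pm-\nu)^+\big)=\bs\pi^\pm(\bs I-\bs M^\pm)^{-1}\bs d^\pm,\qquad \p(T^\pm\le\nu)=\bs\pi^\pm(\bs I-\bs M^\pm)^{-1}\bs f^\pm .
\]
\end{theorem}

\begin{proof}
The proof of Theorem \ref{thm:chain} used independence only for the phase after a visit to $0$. For $Y^+$ we now record the new state of $Z$ at such a visit; given this state, the phase is drawn from the corresponding row of $\bs V$. For $Y^-$, the matrix $(-\bs T)^{-1}\bs B$ gives the phase just after the next arrival. This proves the first two assertions.

The variable $(T^\pm-\nu)^+$ counts the post-change observations among the first $T^\pm$. Assign each observation to the step of the chain in which it ends, and assign the alarm observation to the last step. The integrals in $\bs d_j^\pm$ count the post-change observations that end within time $c$ of the start of the step. The remaining term in $\bs d^+_j$ counts the observation in progress at $\tau^+$, and that in $\bs d^-_j$ counts the one that ends a stay at $0$. So $\bs d^\pm$ is the expected count per step.

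The event $\{T^\pm\le\nu\}$ says that the alarm observation is pre-change. The vector $\bs f^\pm$ gives the probability that the current step ends in this way; the two terms of $\bs f_j^-$ correspond to early and late alarms. Summing over the steps completes the proof.
\end{proof}

\section{Numerical precision}\label{sec:precision}

We finish by comparing the sensitivity of the two exact formulas for the average run length. Let $\theta>0$, and let the observations be i.i.d.\ with a PH law $F_0$ that has $\nn\ge2$ phases. Assume that every phase can be visited, so that $\bs T+\bs B$ is irreducible. Write $L:=\e(T_A)$, and let $\|\cdot\|$ be the maximum absolute row sum.

Let $\overline{\bs W}$ be the integrated scale matrix of \cite{IY}, evaluated at $A+\kappa(\theta)$. We need only two facts about it. The first is \cite[Thm.~2]{IP}, in the form \cite[Eq.~(19)]{IY}: the stochastic matrix $\bs\Pi$ with entries $\p(J_{\tau^+}=i'\mid J_0=i)$ satisfies
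\begin{equation}\label{eq:Pi}
\bs\Pi^{-1}=\bs I-\overline{\bs W}(\bs T+\bs B).
\end{equation}
The second is the formula of \cite[Sec.~3.3]{IY},
\[
L=\Psi(\overline{\bs W}),\qquad\text{where }\ \Psi(\bs X):=1+\ba\big(\bs I-\bs X(\bs T+\bs B)\big)^{-1}\bs X\bt .
\]
Theorem \ref{thm:chain} gives instead
\[
L=\Theta(\bs M^+),\qquad\text{where }\ \Theta(\bs X):=\bs\pi^+(\bs I-\bs X)^{-1}\bs1-K .
\]
Put $\omega:=\min_i|\bs T_{ii}|>0$. The next lemma is proved in Appendix \ref{app:growth}.

\begin{lemma}\label{lem:growth}
We have $\|\bs\Pi^{-1}\|\ge e^{\omega a}\ge e^{\omega A/\theta}$.
\end{lemma}

\begin{theorem}\label{thm:precision}
Under the assumptions of this section, the following hold.
\begin{enumerate}
\item There is a matrix $\bs E$ such that
\[
\Psi(\overline{\bs W}+\bs E)=2L\qquad\text{and}\qquad
\frac{\|\bs E\|}{\|\overline{\bs W}\|}\le\frac{\|\bs T+\bs B\|\,\e(\zeta_1)\,L}{e^{\omega A/\theta}-1}.
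\]
\item If $\|\bs E\|\le1/(2(L+K))$, then $|\Theta(\bs M^++\bs E)-L|\le2(L+K)^2\|\bs E\|$.
\item For fixed $F_0$ and $A$, we have $L+K=O(\theta^{-2})$ as $\theta\downarrow0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) The probability vector $\bs\varpi=\ba(-\bs T)^{-1}/\e(\zeta_1)$ satisfies $\bs\varpi(\bs T+\bs B)=\bs0$ and $\bs\varpi\bt=1/\e(\zeta_1)$. Take $\bs E=\e(\zeta_1)L\,\bs1\bs\varpi$, which has norm $\e(\zeta_1)L$. It leaves the inverse in $\Psi$ unchanged, so
\[
\Psi(\overline{\bs W}+\bs E)=L+\ba\bs\Pi\bs E\bt=2L.
\]
By \eqref{eq:Pi} and Lemma \ref{lem:growth}, $\|\overline{\bs W}\|\,\|\bs T+\bs B\|\ge e^{\omega A/\theta}-1$.

(2) The norm of $(\bs I-\bs M^+)^{-1}$ is the largest mean absorption time of the chain. From level $0$ this mean is $L+K$. From level $j\ge1$, the counting identity in the proof of Proposition \ref{prop:clock} shows that the absorption time is $K-j$ plus the number of observations up to the alarm, including the current one. This number has mean at most $1+L$, because the CUSUM recursion is monotone in its starting point. So the norm equals $L+K$, and the Neumann series gives the claim.

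(3) Since $\kappa(\theta)\ge\theta\e(\zeta_1)$, we have $K=O(1/\theta)$. By the central limit theorem, the sum of $\lceil\theta^{-2}\rceil$ increments $\theta\zeta_k-\kappa(\theta)$ converges in law to a non-degenerate normal variable. For small $\theta$, such a sum thus exceeds $A$ with probability bounded away from zero. Disjoint blocks of this length are independent, and the alarm is raised by the end of the first block whose sum exceeds $A$.
\end{proof}

Thus, to guarantee even a relative error below one in $\Psi$, one must know $\overline{\bs W}$ in norm to at least $\omega A/(\theta\log10)-O(\log(1/\theta))$ significant decimal digits. For any fixed accuracy in $\Theta$, it suffices to know $\bs M^+$ to $O(\log(1/\theta))$ digits. These are statements about worst-case errors in the input, and not about the rounding errors of a particular program.

\appendix
\section{Proofs}

\subsection{Proof of the claim in Remark \ref{rem:exceptional}}\label{app:exceptional}
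Here $K=1$, $r=h$ and $p=1$. The zeros of $\chi$ are $-1/2$ and a non-real pair $\lambda,\bar\lambda$ with $\Re\lambda=-5/4$. As in Lemma \ref{lem:degree}, the coefficient of $z^4$ in $\Delta_4^*$ is $V(y)=\det\big((\mu+1)^{(i+j)}\big)_{0\le i,j\le3}$, where $\mu(y)=\Res e^{sy}/(s\chi^2)$.

Write $\mu+1=\mu_1+\mu_2$, where $\mu_1=1+l_1(y)e^{-y/2}$ and $\mu_2=\Re\big(l_2(y)e^{\lambda y}\big)$ for polynomials $l_1,l_2$ of degree exactly one. Let $\rho(s)=s(s+1/2)^2$, so that $\rho(\D/\D y)\mu_1=0$. Row and column operations replace the third derivative by $\rho(\D/\D y)$ in the last row and column, which then involve only $\mu_2$.

Expand the determinant according to the number of factors that come from $\mu_2$. The term with one such factor is $\det\big(\mu_1^{(i+j)}\big)_{0\le i,j\le2}\cdot\rho(\D/\D y)^2\mu_2$. By Abel's formula, this $3\times3$ Wronskian is a non-zero multiple of $e^{-y}$. The terms with two or more such factors are $O(y^4e^{-3y})$, because all entries $\mu_1^{(i+j)}$ other than $\mu_1$ itself are $O(ye^{-y/2})$. Hence, for some $\gamma\ne0$,
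\[
V(y)=ye^{-9y/4}\big(\Re(\gamma e^{\mathrm{i}y\Im\lambda})+o(1)\big),\qquad y\to\infty .
\]
So $V$ has infinitely many positive zeros. If $h$ is one of them and $c\ge h$, then $\Delta_4^*$ and $\Gamma_4$ have degree at most three. The first identity in \eqref{eq:S} holds for every design, by Lemma \ref{lem:degree}(1), and gives $S_{T^+}=z^{-1}(\Gamma_4-\Delta_4^*)/\Delta^*_4$. Here $z^{-1}(\Gamma_4-\Delta^*_4)$ is a polynomial of degree at most two. By \eqref{eq:dim}, $\dim T^+\le3$.\qed

\subsection{Proof of Lemma \ref{lem:growth}}\label{app:growth}
For $0\le x\le x'$, let $\bs\Pi(x,x')$ be the transition matrix of the phase from a start at $Y^+=x$ to the first passage over $x'$. The path has no upward jumps, so $\bs\Pi=\bs\Pi(0,a)$ is the product of these matrices along any partition of $[0,a]$. Conditioning on the first arrival gives
\[
\bs\Pi(x,x+\delta)=e^{\bs T\delta}+\int_0^\delta e^{\bs Tu}\bt\,\bs\xi_u\,\D u,
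\]
where each $\bs\xi_u$ is a probability row vector. Therefore, for small $\delta$ and uniformly in $x$,
\[
0<\det\bs\Pi(x,x+\delta)\le1+\delta\big(\tr\bs T+\max_i\bt_i\big)+O(\delta^2).
\]
Since $\bt_i\le|\bs T_{ii}|$, the expression in parentheses is at most $-(\nn-1)\omega$. Refining the partition yields $|\det\bs\Pi|\le e^{-(\nn-1)\omega a}$. One eigenvalue of $\bs\Pi$ equals $1$, so another has modulus at most $e^{-\omega a}$. The spectral radius of $\bs\Pi^{-1}$, and hence its norm, is at least $e^{\omega a}$. Finally, $a\ge h=A/\theta$.\qed

\end{document}
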